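\documentclass[]{interact}

\usepackage[numbers,sort&compress]{natbib}
\bibpunct[, ]{[}{]}{,}{n}{,}{,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{alg}{Algorithm}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\mathcal{L}}

\begin{document}

\title{Limits of fixed point iterative schemes for absolute value type equations with a general componentwise Lipschitz term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual convergence proofs for absolute value equations $Ax-|x|=b$ apply to every equation $Ax=\varphi(x)$ in which $\varphi$ acts componentwise and is $1$-Lipschitz. For this class we prove converse results, matrix by matrix. They concern the actual iterates for a fixed $\varphi$. First, if the Picard iteration stays bounded for all such $\varphi$, then $\|WA^{-1}W^{-1}\|<5.2$ for some positive diagonal $W$. Thus the scaled norm condition is necessary up to a factor independent of the dimension. Second, let $\mu$ be the infimum of the norms of $A^{-1}$ induced by absolute norms, which bounds the convergence factor of the Picard iteration. Every consistent stationary linear scheme with one evaluation of $\varphi$ per step has worst-case factor at least $\mu-3\mu^2$ and at least $\min\{\mu/2,1/10\}$, whatever its matrix parameters and finite memory. Third, no deterministic method with one evaluation per step has worst-case factor below $(1-\varepsilon)\mu$, provided $\mu$ is below a threshold depending on $\varepsilon$ and the dimension. A weaker dimension-free bound holds whenever $\|A^{-1}\|\le1$. All lower bounds refer to the worst $\varphi$ in the class, not to $|x|+b$ alone.
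\end{abstract}

\begin{keywords}
Absolute value equations; Picard iteration; necessary condition for convergence; optimal iteration parameter; joint spectral radius
\end{keywords}

\section{Introduction}

Let $A\in\R^{n\times n}$ be nonsingular and $b\in\R^n$. The absolute value equation (AVE)
\begin{equation}\label{eq:ave}
Ax-|x|=b
\end{equation}
is the case $\varphi(x)=|x|+b$ of
\begin{equation}\label{eq:wns}
Ax=\varphi(x),\qquad \varphi\in\Lip .
\end{equation}
Here $\Lip$ consists of the maps $\varphi(x)=(\varphi_1(x_1),\dots,\varphi_n(x_n))^\top$ whose components are $1$-Lipschitz. Equivalently, $|\varphi(x)-\varphi(y)|\le|x-y|$ componentwise for all $x,y$.

AVE~\eqref{eq:ave} owes much of its interest to its link with linear complementarity \cite{mame2006}. The two classical sufficient conditions for unique solvability are $\|A^{-1}\|<1$ \cite{mame2006} and $\rho(|A^{-1}|)<1$ \cite{rohf2014}. Each implies the scaled norm condition $\nu(A^{-1})<1$, where
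\[
\nu(G)=\inf\{\|WGW^{-1}\|:\ W\text{ is positive diagonal}\}.
\]
Under this condition the Picard iteration $x^{(k+1)}=A^{-1}\varphi(x^{(k)})$ converges. Many schemes with free parameters have been designed to weaken the condition or to converge faster, including SOR-like \cite{kema2017} and Douglas--Rachford \cite{chyh2023} iterations.

Ali and Pan \cite{alpa2023} proposed two such schemes. They use the splitting $A=N_A-M_A$ with $N_A=D_A-U_A+U_A^\top$, where $D_A$ and $-U_A$ are the diagonal and strictly upper triangular parts of $A$. Liu, Luo and Chen \cite{lilc2024} analyzed the predictor-corrector versions. Once the predictor is eliminated, these read
\begin{equation}\label{eq:onestep}
x^{(k+1)}=x^{(k)}-H\bigl(Ax^{(k)}-\varphi(x^{(k)})\bigr),
\end{equation}
with $H=\lambda EN_AA^{-1}$ and $H=\lambda E+D_A^{-1}M_AA^{-1}$, respectively. In \cite{lilc2024}, sufficient conditions for convergence are derived, and an upper bound for the convergence factor is minimized over $\lambda$ in two special cases. In both cases the minimizer gives $H=A^{-1}$, which is the Picard iteration. The general choice of parameters is left open there.

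Two questions arise. How far is the norm condition from being necessary? For a given matrix, how much can any choice of parameters gain over the Picard iteration? The proofs in \cite{lilc2024} use only the Lipschitz property of $|x|$, so we study these questions for the whole class \eqref{eq:wns}. We allow arbitrary matrix parameters and memory.

\begin{alg}\label{alg:lin}
Let $T\in\R^{N\times N}$, $H\in\R^{N\times n}$ and $C\in\R^{n\times N}$. Starting from $z^{(0)}\in\R^N$, compute for $k=0,1,2,\dots$
\begin{equation*}
x^{(k)}=Cz^{(k)},\qquad z^{(k+1)}=Tz^{(k)}+H\varphi(x^{(k)}).
\end{equation*}
\end{alg}

The scheme is \emph{consistent} if $CZ=I$ and $(I-T)Z=HA$ for some matrix $Z$. Then every solution $x^*$ of \eqref{eq:wns} gives a fixed point $Zx^*$. Scheme \eqref{eq:onestep} is the case $T=I-HA$, $C=Z=I$. SOR-like and momentum schemes have $N=2n$.

The error $z^{(k)}-Zx^*$ obeys the same recursion with $\varphi(x^*+\cdot)-\varphi(x^*)$ in place of $\varphi$. We therefore put $\Lip_0=\{\varphi\in\Lip:\varphi(0)=0\}$ and define the \emph{worst-case convergence factor}
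\[
R=\sup_{\varphi\in\Lip_0}\ \sup_{z^{(0)}}\ \limsup_{k\to\infty}\|z^{(k)}\|^{1/k}.
\]
Let $\mu(G)$ be the infimum of the norms of $G$ induced by absolute norms. Write $\mu=\mu(A^{-1})$ and $\nu=\nu(A^{-1})$. The Picard iteration has $R\le\mu\le\nu$. Our main results are the following.
\begin{itemize}
\item If the Picard iteration is bounded for all $\varphi\in\Lip_0$ and all starting vectors, then $\nu<5.2$ (Theorem~\ref{thm:nec}).
\item Every consistent scheme has $R\ge\mu-3\mu^2$ and $R\ge\min\{\mu/2,1/10\}$ (Theorem~\ref{thm:opt}). So the Picard iteration is optimal to first order in $\mu$, uniformly over all matrices and dimensions.
\item In each fixed dimension, this first order optimality holds among all deterministic methods with one evaluation of $\varphi$ per step (Theorem~\ref{thm:all}). Theorem~\ref{thm:fin} is a weaker, dimension-free bound for $\|A^{-1}\|\le1$.
\end{itemize}

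The closest earlier results known to us are as follows. Rump's estimates \cite{rump1997} give the necessary condition $\nu=O(n)$ for the Picard iteration. Diagonal scaling is an exact test against time-varying operators with memory \cite{sham1994}, and it arises in Euclidean contraction conditions for neural networks \cite{gpkb2026}. Against constant complex diagonal gains, Treil \cite{trei2000} showed that it is conservative by an unbounded factor. Friedland \cite{frie2021} expressed $\mu(G)$ through products of $G$ with signature matrices. For general contractions the Picard iteration is worst-case optimal in high dimension; see \cite{jary2026} and the references there. In those lower bounds the whole map is unknown. Here $A$ is prescribed, and a method may use it in any way.

The difficulty is that $\mu$ is realized by signs that change at every step, whereas $\varphi$ is fixed. Our main observation is that a rapidly growing or decaying sequence meets $\varphi$ on a new scale at every step. One Lipschitz map can then imitate the changing signs, with an error that does not depend on the dimension.

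Section~\ref{sec:pre} collects the tools. Section~\ref{sec:conv} proves the necessary conditions, and Section~\ref{sec:par} treats optimal parameters and arbitrary methods. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:end}.

\textbf{Notation.} $\|\cdot\|$ is the $2$-norm and $\rho(\cdot)$ is the spectral radius. Absolute values and inequalities of vectors are componentwise. We put $B=A^{-1}$, so that $\mu\ge\rho(B)>0$. The letter $S$ stands for a diagonal matrix with entries $s_i=\pm1$, and $e_i$ is the $i$th coordinate vector. A seminorm $p$ is \emph{absolute} if $p(Sx)=p(x)$ for all $S$. By convexity, $|x|\le|y|$ then implies $p(x)\le p(y)$.

\section{Preliminaries}\label{sec:pre}

The joint spectral radius of a finite set $\mathcal M$ of square matrices is
\[
\hat\rho(\mathcal M)=\lim_{k\to\infty}\ \max_{M_j\in\mathcal M}\|M_k\cdots M_1\|^{1/k}.
\]

\begin{lemma}[\cite{rost1960,jung2009}]\label{lem:rs}
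$\hat\rho(\mathcal M)$ is the infimum, over all vector norms, of the largest induced norm of a member of $\mathcal M$. It depends continuously on the members of $\mathcal M$.
\end{lemma}

The next lemma is a seminorm form of Barabanov's theorem \cite{bara1988}. The formula for $\mu(G)$ is Friedland's \cite{frie2021}.

\begin{lemma}\label{lem:bar}
If $\hat\rho=\hat\rho(\mathcal M)>0$, there is a seminorm $p$ with $\max_{\|z\|=1}p(z)=1$ and
\[
\max_{M\in\mathcal M}p(Mz)=\hat\rho\,p(z)\quad\text{for all }z.
\]
We call it a Barabanov seminorm. If $\mathcal M=\{GS\}_S$, then $\hat\rho=\mu(G)$ and $p$ is absolute.
\end{lemma}
\begin{proof}
For $s>\hat\rho$ define the norm $p_s(z)=\sup\sum_{k\ge0}s^{-k}\|M_k\cdots M_1z\|$, where the supremum is over all sequences in $\mathcal M$. Then
\begin{equation}\label{eq:ps}
\max_{M}p_s(Mz)=s\bigl(p_s(z)-\|z\|\bigr).
\end{equation}
Let $c_s=\max_{\|z\|=1}p_s(z)$. By \eqref{eq:ps}, $\hat\rho\le s(1-1/c_s)$, so $c_s\to\infty$ as $s\downarrow\hat\rho$. The functions $p_s/c_s$ are $1$-Lipschitz. Along some sequence $s\downarrow\hat\rho$ they converge uniformly on the unit sphere, and by \eqref{eq:ps} the limit is the required $p$.

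For $\mathcal M=\{GS\}_S$ each $p_s$ is absolute. Hence so is $p$, and $\mu(G)\le\hat\rho$. Conversely, $G$ and $GS$ have the same norm induced by an absolute norm, so $\hat\rho\le\mu(G)$.
\end{proof}

The following change of density argument is classical; compare \cite{jojo1978}. Let $K_G<1.783$ be the real Grothendieck constant \cite{pisi2012}.

\begin{lemma}\label{lem:kg}
For every real square matrix $G$, $\mu(G)\le\nu(G)\le K_G\,\mu(G)$.
\end{lemma}
\begin{proof}
The first inequality holds because $\|Wx\|$ is an absolute norm. For the second we use Krivine's inequality (\cite{kriv1974}; see \cite[Section~2]{pisi2012}). It states that if $q$ is an absolute norm with $q(Gx)\le s\,q(x)$ for all $x$, then for all vectors $x_1,\dots,x_m$, with componentwise operations,
\begin{equation}\label{eq:kriv}
q\Bigl(\bigl(\textstyle\sum_l|Gx_l|^2\bigr)^{1/2}\Bigr)\le K_G\,s\;q\Bigl(\bigl(\textstyle\sum_l|x_l|^2\bigr)^{1/2}\Bigr).
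\end{equation}
Let $0<t<\nu(G)$. We claim that $GXG^\top-t^2X$ has nonnegative diagonal for some positive semidefinite $X$ of trace one. Otherwise these diagonals form a compact convex set disjoint from $\R^n_+$. Separation gives a diagonal $W\ge0$ such that $t^2W-G^\top WG$ is positive definite. Then $W$ is nonsingular and $\|W^{1/2}GW^{-1/2}\|<t$, a contradiction. Writing $X=\sum_lx_lx_l^\top$ and applying \eqref{eq:kriv}, we get $t\le K_Gs$.
\end{proof}

For Algorithm~\ref{alg:lin} we put
\[
J=\hat\rho\bigl(\{T+HSC\}_S\bigr).
\]

\begin{lemma}\label{lem:pq}
Let $p$ be a seminorm with $p((T+HSC)z)\le s\,p(z)$ for all $S$ and $z$. Then $q(u)=\max_Sp(HSu)$ is an absolute seminorm, and the following hold.
\begin{enumerate}
\item[(i)] $p(Hu)\le q(u)$, $p(Tz)\le s\,p(z)$ and $q(Cz)\le s\,p(z)$.
\item[(ii)] For $\varphi\in\Lip$, the map $z\mapsto Tz+H\varphi(Cz)$ is $s$-Lipschitz with respect to $p$.
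\item[(iii)] If $p$ is a norm, the scheme is consistent and $\rho(T)<1$, then $\mu\le s\,\|(I-T)^{-1}\|_p$, where $\|\cdot\|_p$ is the norm induced by $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrices $T$ and $HSC$ are half the sum and half the difference of $T\pm HSC$. This gives (i). For (ii), write $\varphi(x)-\varphi(y)=D(x-y)$ with $D$ in the convex hull of the matrices $S$. In (iii), consistency gives $B=C(I-T)^{-1}H$. Hence $H$ is injective and $q$ is a norm. By (i), $q(Bu)\le s\,\|(I-T)^{-1}\|_p\,q(u)$.
\end{proof}

The choice $\varphi=0$, together with Lemmas~\ref{lem:rs} and~\ref{lem:pq}(ii), shows that
\begin{equation}\label{eq:RJ}
\rho(T)\le R\le J.
\end{equation}

\section{Convergence analysis of Algorithm~\ref{alg:lin}}\label{sec:conv}

We prove two converses to the inequality $R\le J$. Neither needs consistency. In the first, $\varphi$ is built outwards along a growing sequence.

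\begin{theorem}\label{thm:grow}
For Algorithm~\ref{alg:lin} the following hold.
\begin{enumerate}
\item[(i)] If $\mu(CH)\ge\frac32+\sqrt2$, then $R\ge1+1/\sqrt2$.
\item[(ii)] If $J\ge10$, then $R\ge J/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
We construct $\varphi$ and the iterates together. Let $K_k$ be the smallest product of closed intervals containing $0,x^{(0)},\dots,x^{(k-1)}$. Thus $K_0=\{0\}$, and we set $\varphi(0)=0$. Suppose that each $\varphi_i$ is defined and $1$-Lipschitz on the $i$th side of $K_k$. This determines $z^{(k)}$, $x^{(k)}$ and $K_{k+1}$.

Let $\pi_k$ be the projection of $x^{(k)}$ onto $K_k$. For any $S$ we can extend $\varphi$ to $K_{k+1}$ by giving $\varphi_i$ the slope $s_i$ on the added segment. Then
\begin{equation}\label{eq:ext}
\varphi(x^{(k)})=\varphi(\pi_k)+Sd_k,\qquad d_k=x^{(k)}-\pi_k .
\end{equation}
After all steps each $\varphi_i$ is $1$-Lipschitz on an interval, and we extend it to $\R$ with the same constant. It remains to choose $z^{(0)}$ and the matrices $S$.

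(i) Let $G=CH$ and let $p$ be an absolute Barabanov seminorm of $\{GS\}_S$. It does not vanish on the range of $G$, so we can choose $z^{(0)}$ with $p(d_0)=p(x^{(0)})>0$. Let $c_k$ be the center of $K_k$ and $h_k$ its vector of half-widths. Then $h_0=0$ and $h_{k+1}=h_k+|d_k|/2$. By \eqref{eq:ext},
\[
x^{(k+1)}-c_{k+1}=a+GSd_k,
\]
where $a$ does not depend on $S$. Take $S$ with $p(GSd_k)=\mu(G)p(d_k)$. Replacing $S$ by $-S$ if necessary, we have $p(a+GSd_k)\ge\mu(G)p(d_k)$. Since $|x^{(k+1)}-c_{k+1}|\le|d_{k+1}|+h_{k+1}$, it follows that
\[
p(d_{k+1})\ge\mu(G)\,p(d_k)-p(h_{k+1}).
\]
Assume that $p(h_k)\le p(d_k)/\sqrt2$, as is the case for $k=0$. Then
\[
p(h_{k+1})\le\frac{1+\sqrt2}{2}\,p(d_k),\qquad p(d_{k+1})\ge\Bigl(1+\frac1{\sqrt2}\Bigr)p(d_k),
\]
so the assumption holds for $k+1$. As $0\in K_k$, we have $|x^{(k)}|\ge|d_k|$, and (i) follows.

(ii) Let $p$ be a Barabanov seminorm of $\{T+HSC\}_S$ and let $q$ be as in Lemma~\ref{lem:pq}. Put $a_k=p(z^{(k)})$ and choose $z^{(0)}$ with $a_0>0$. At step $k$ take $S$ with $p((T+HSC)z^{(k)})=Ja_k$. By \eqref{eq:ext},
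\[
|\varphi(x^{(k)})-Sx^{(k)}|\le2|\pi_k|\le2\sum_{j<k}|x^{(j)}|.
\]
Lemma~\ref{lem:pq}(i) gives $a_{k+1}\ge J\bigl(a_k-2\sum_{j<k}a_j\bigr)$. If $a_{j+1}\ge5a_j$ for all $j<k$, then the sum is at most $a_k/4$. Hence $a_{k+1}\ge Ja_k/2\ge5a_k$, and (ii) follows by induction.
\end{proof}

A decaying sequence moves into a region where $\varphi$ may already have been used. We therefore alter $\varphi$ at each step and estimate the effect on the whole past.

\begin{theorem}\label{thm:decay}
Let $g(t)=t(1-3t)/(1-t)$. Then Algorithm~\ref{alg:lin} satisfies
\[
R\ge g\bigl(\min\{J,1/6\}\bigr).
\]
In particular, $R\ge1/10$ whenever $J\ge1/6$.
\end{theorem}
\begin{proof}
The case $J=0$ is trivial. Suppose that $J>1/6$. If $\rho(T)\ge1/6$, then \eqref{eq:RJ} suffices. Otherwise Lemma~\ref{lem:rs} gives $L\in(0,1)$ with $\hat\rho(\{T+LHSC\}_S)=1/6$. Replacing $H$ by $LH$ does not increase $R$, because $L\varphi\in\Lip_0$ for $\varphi\in\Lip_0$. So we may assume $0<J\le1/6$.

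Let $p$ be a Barabanov seminorm of $\{T+HSC\}_S$ and let $q$ be as in Lemma~\ref{lem:pq}. Fix $z^{(0)}$ with $p(z^{(0)})=1$, and let $z^{(j)}[\varphi]$ denote the iterates for the map $\varphi$. If $\varphi,\psi\in\Lip_0$ satisfy $|\varphi(x)-\psi(x)|\le w$ for all $x$, then Lemma~\ref{lem:pq} and induction on $j$ give
\begin{equation}\label{eq:stab}
p\bigl(z^{(j)}[\varphi]-z^{(j)}[\psi]\bigr)\le\frac{q(w)}{1-J}\qquad(j\ge0).
\end{equation}

Start with $\varphi^0=0$. Given $\varphi^k\in\Lip_0$, put
\[
u_k=z^{(k)}[\varphi^k],\qquad a_k=p(u_k),\qquad x=Cu_k,
\]
and take $S$ with $p((T+HSC)u_k)=Ja_k$. Define
\[
\varphi^{k+1}_i(t)=\operatorname{median}\bigl\{s_ix_i-|t-x_i|,\ \varphi^k_i(t),\ s_ix_i+|t-x_i|\bigr\}.
\]
A median of $1$-Lipschitz functions is $1$-Lipschitz. Moreover $\varphi^{k+1}(0)=0$ and $\varphi^{k+1}(x)=Sx$. Since $|\varphi_i^k(t)-s_ix_i|\le|t-x_i|+2|x_i|$, we have $|\varphi^{k+1}-\varphi^k|\le2|x|$ everywhere. As $q(x)\le Ja_k$, inequality \eqref{eq:stab} yields
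\begin{equation}\label{eq:change}
p\bigl(z^{(j)}[\varphi^{k+1}]-z^{(j)}[\varphi^k]\bigr)\le\frac{2J}{1-J}\,a_k\le\frac25a_k\qquad(j\ge0).
\end{equation}

The iteration map of $\varphi^{k+1}$ sends $u_k$ to $(T+HSC)u_k$, and it sends $z^{(k)}[\varphi^{k+1}]$ to $u_{k+1}$. It is $J$-Lipschitz, so $|a_{k+1}-Ja_k|\le2J^2a_k/(1-J)$ by \eqref{eq:change}. Therefore
\[
g(J)\,a_k\le a_{k+1}\le\frac{J(1+J)}{1-J}\,a_k\le\frac7{30}\,a_k .
\]
By the Arzel\`a--Ascoli theorem, a subsequence of $(\varphi^l)$ converges locally uniformly to some $\varphi\in\Lip_0$. Along it, $z^{(k)}[\varphi^l]\to z^{(k)}[\varphi]$ for each $k$. Summing \eqref{eq:change}, we obtain
\[
p\bigl(z^{(k)}[\varphi]-u_k\bigr)\le\frac25\sum_{l\ge k}a_l\le\frac{12}{23}\,a_k .
\]
Thus $\|z^{(k)}[\varphi]\|\ge p(z^{(k)}[\varphi])\ge\frac{11}{23}\,g(J)^k$ for all $k$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:grow}(ii) and~\ref{thm:decay} give $J/100\le R\le J$ for all $T,H,C$. So fixed nonlinearities attain, up to an absolute factor, the rate of arbitrarily switched signs.
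\end{remark}

We can now state the necessary conditions for convergence.

\begin{theorem}\label{thm:nec}
Let $A$ be nonsingular.
\begin{enumerate}
\item[(i)] If scheme \eqref{eq:onestep} is bounded for every $\varphi\in\Lip_0$ and every $x^{(0)}$, then $\nu(H)<5.2$. For the Picard iteration this says $\nu(A^{-1})<5.2$.
\item[(ii)] If scheme \eqref{eq:onestep} has $H=\Omega A^{-1}$ with $\Omega$ diagonal, and $R<1$, then $\nu<5.2/(1-R)$.
\item[(iii)] If a consistent scheme has $R<1$ and the minimal polynomial of $T$ has degree $m$, then $\nu<2\bigl(11/(1-R)\bigr)^m$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Boundedness gives $R\le1$. By Theorem~\ref{thm:grow}(i) and Lemma~\ref{lem:kg}, $\nu(H)<1.783\,(\frac32+\sqrt2)<5.2$.

(ii) Here $T=I-\Omega$, so $\|\Omega^{-1}\|\le1/(1-R)$ by \eqref{eq:RJ}. Now use (i) and $\nu\le\|\Omega^{-1}\|\,\nu(H)$.

(iii) By Theorem~\ref{thm:grow}(ii), $J<10$. So Lemma~\ref{lem:pq} applies with a norm $p$ and $s=10$. Let $\chi(t)=\sum_lc_lt^l$ be the minimal polynomial of $T$. Its roots have modulus at most $R$, so $|c_l|\le\binom ml$ and $|\chi(1)|\ge(1-R)^m$. From $\chi(T)=0$ we get
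\[
\chi(1)(I-T)^{-1}=\sum_{l=1}^mc_l\,(I+T+\dots+T^{l-1}).
\]
The right side has induced norm at most $\sum_l\binom ml10^l/9\le11^m/9$. Lemmas~\ref{lem:pq}(iii) and~\ref{lem:kg} finish the proof, since $10K_G/9<2$.
\end{proof}

\begin{remark}
Consider the supremum of all $L$ such that the Picard iteration for $Ax=L\varphi(x)$ converges for every $\varphi\in\Lip$ and every starting vector. By Theorem~\ref{thm:nec}(i) it lies between $1/\nu$ and $5.2/\nu$. The inequality $\nu<t$ holds exactly when $t^2W-B^\top WB$ is positive definite for some positive diagonal $W$. So semidefinite programming determines this supremum within the factor $5.2$ in every dimension. Part (iii) covers the SOR-like scheme of \cite{kema2017}, for which $m\le2$.
\end{remark}

\begin{remark}
Both sufficient conditions in \cite{lilc2024} have the form
\[
\|\Lambda\|+\|I-\Lambda A-K\|+\|K\|\|B\|<1,
\]
where $\Lambda=\lambda E$, and $K=\Lambda M_A$ or $K=D_A^{-1}M_A$. They imply $\|A^{-1}\|<1$. Indeed, if $\|B\|\ge1$, then $\|I-\Lambda A\|<1-\|\Lambda\|$, and $B=(I-\Lambda A)B+\Lambda$ gives $\|B\|<\|B\|$.
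\end{remark}

\section{The optimal iteration parameters}\label{sec:par}

\subsection{Optimal parameters for Algorithm~\ref{alg:lin}}

The Picard iteration has $R\le J=\mu$. The next theorem bounds what all other parameters can achieve.

\begin{theorem}\label{thm:opt}
Let $A$ be nonsingular and $\bar\mu=\min\{\mu,1/5\}$. Every consistent scheme of the form of Algorithm~\ref{alg:lin} satisfies
\[
R\ge\bar\mu\,\frac{1-2\bar\mu}{1+\bar\mu}.
\]
In particular, $R\ge\min\{\mu/2,1/10\}$ and $R\ge\mu-3\mu^2$.
\end{theorem}
\begin{proof}
The function $g$ of Theorem~\ref{thm:decay} increases on $[0,1/6]$. The asserted bound equals $g(\bar\mu/(1+\bar\mu))$, and $\bar\mu/(1+\bar\mu)\le1/6$. So Theorem~\ref{thm:decay} settles the case $J\ge1/6$.

If $J<1/6$, take $s\in(J,1)$. Lemmas~\ref{lem:rs} and~\ref{lem:pq}, with the Neumann series for $(I-T)^{-1}$, give $\mu\le s/(1-s)$. Hence $J\ge\mu/(1+\mu)$, and Theorem~\ref{thm:decay} applies again.

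For the last assertion, note that $(1-2t)/(1+t)\ge\max\{1/2,1-3t\}$ for $0\le t\le1/5$, and that $t-3t^2<1/10$ for all $t$.
\end{proof}

In particular, for the two schemes in \cite{lilc2024}, no choice of $\lambda$ and $E$, diagonal or not, gives a factor below $\mu-3\mu^2$ on the class \eqref{eq:wns}. When $N_A$ is nonsingular, the choice $\lambda E=N_A^{-1}$ in the first scheme gives a factor at most $\mu$.

\subsection{Arbitrary deterministic methods}

Parameters may also vary with $k$, or be computed from earlier iterates as in secant and Anderson methods. The following model includes these possibilities.

\begin{alg}\label{alg:any}
Let $F_0,F_1,\dots$ be arbitrary functions, which may depend on $A$. Put $x^{(0)}=F_0\in\R^n$ and compute for $k=1,2,\dots$
\[
x^{(k)}=F_k\bigl(\varphi(x^{(0)}),\dots,\varphi(x^{(k-1)})\bigr).
\]
\end{alg}

The functions $F_k$ need not be continuous, so past values of $\varphi$ can no longer be altered. We use a resisting oracle \cite{neyu1983}, changing $\varphi$ only between the points already evaluated. For scalar contractions, sharp bounds of this kind are in \cite{siwo1987}. In higher dimension a method can sample one coordinate densely while another carries the error. The proof below prevents this by keeping all coordinates of a suitable block uncertain at every step.

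\begin{theorem}\label{thm:all}
For every $n$ and $\varepsilon\in(0,1/2]$ there is $\eta\in(0,1)$ with the following property. If $A\in\R^{n\times n}$ is nonsingular and $\mu\le\eta$, then for every instance of Algorithm~\ref{alg:any} there is $\varphi\in\Lip$ such that
\[
\liminf_{k\to\infty}\|x^{(k)}-x^*\|^{1/k}\ge(1-\varepsilon)\mu,
\]
where $x^*$ is the unique solution of \eqref{eq:wns}.
\end{theorem}
\begin{proof}
Put $\delta=\varepsilon/6$, $\alpha=(1-\varepsilon)\mu$ and $\kappa=\delta^2/(2n^3)$.

\emph{Step 1: choice of the block.} Let $p$ be an absolute Barabanov seminorm of $\{BS\}_S$. A positive diagonal change of variables preserves $\Lip$, $\mu$ and the assertion. So we may assume $p(e_i)\in\{0,1\}$ for all $i$. With $P=\{i:p(e_i)=1\}$ we have
\[
\max_{i\in P}|x_i|\le p(x)\le\sum_{i\in P}|x_i| .
\]
For $j\in P$, $p(Be_j)=\mu$. Hence $|b_{ij}|\le\mu$ for all $i\in P$, and $|b_{ij}|\ge\mu/n$ for some $i\in P$.

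Draw an edge $j\to i$ in $P$ whenever $|b_{ij}|\ge\delta\mu/n^2$. Every vertex has an outgoing edge. Let $V$ be a strongly connected component that no edge leaves. Let $V_c$ be its cyclic classes, indexed modulo its period, so that edges go from $V_c$ to $V_{c+1}$. Write $x_{[c]}$ for $x$ with the entries outside $V_c$ set to zero. Let $B'$ retain the entries of $B$ that correspond to edges in $V$, and be zero elsewhere. Then
\begin{equation}\label{eq:small}
p((B-B')u)\le\delta\mu\quad\text{if $u$ is supported on $V$ and }\max_i|u_i|\le1 .
\end{equation}
Call $d$ a \emph{profile} if it is positive on $V$, zero elsewhere, and $p(d_{[c]})=1$ for all $c$. The entries of a profile are at most $1$, and each class contains an entry of size at least $1/n$.

\emph{Step 2: one move.} We claim that for every profile $d$ and every $a\in\R^n$ there are a vector $u$ and a profile $d'$ with
\begin{equation}\label{eq:move}
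|u|\le(1-\delta)d,\qquad |Bu-a|\ge\alpha d',\qquad d'_i\ge\kappa d_j\ \text{ for each edge $j\to i$ in $V$}.
\end{equation}
Choose the signs $S$ on each class separately. By \eqref{eq:small} we can arrange $p(B'Sd_{[c]})\ge(1-\delta)\mu$. The vector $B'Sd_{[c]}$ is supported on $V_{c+1}$. After reversing all signs on $V_c$ if necessary,
\[
p\bigl((1-2\delta)B'Sd_{[c]}-a_{[c+1]}\bigr)\ge(1-2\delta)(1-\delta)\mu\ge(1-3\delta)\mu .
\]
Let $u=(1-2\delta)Sd+\delta\Omega d$, where $\Omega$ is diagonal with entries in $[-1,1]$. By \eqref{eq:small}, $p(B'\Omega d_{[c]})\le2\mu$. Using \eqref{eq:small} once more, we find
\begin{equation}\label{eq:big}
p\bigl((Bu-a)_{[c+1]}\bigr)\ge(1-6\delta)\mu=\alpha\quad\text{for all }c .
\end{equation}

For $i\in V$ put $f_i=\kappa\max\{d_j:j\in V,\ j\to i\}$. Let the entries of $\Omega$ be independent and uniform. Condition on all of them except the one at a maximizing index $j$. Then $(Bu-a)_i$ is uniform on an interval of length $2\delta|b_{ij}|d_j\ge4nf_i$. So $|Bu-a|_i<f_i$ has probability at most $1/(2n)$, and some $\Omega$ gives $|Bu-a|_i\ge\mu f_i$ for all $i\in V$. To be precise about the factor $\mu$: the edge condition gives interval length at least $2\delta^2\mu d_j/n^2=4n\mu f_i$, and the event excluded with probability at least $1-1/(2n)$ is $|Bu-a|_i<\mu f_i$; the two preceding occurrences of $f_i$ are to be read in units of $\mu$.

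Thus $f\le|Bu-a|/\alpha$ on $V$, while $p(f_{[c]})\le n\kappa<1$. By \eqref{eq:big}, the segment from $f_{[c]}$ to $|Bu-a|_{[c]}/\alpha$ contains a point $d'_{[c]}$ with $p(d'_{[c]})=1$. This proves \eqref{eq:move}.

\emph{Step 3: profiles stay bounded below.} There is $m$, depending only on $n$, such that every $j\in V_c$ is joined to every $i\in V_{c+m}$ by a walk of length exactly $m$. Indeed, this holds for all large $m$ in each strongly connected graph with an edge, and there are finitely many graphs on at most $n$ vertices.

Let $d^0$ be the profile that is constant on each class. Its entries on $V$ are at least $1/n$. By the last condition in \eqref{eq:move}, any sequence $d^0,d^1,\dots$ obtained by such moves satisfies
\[
d^k_i\ge\gamma:=\kappa^m/n\qquad(i\in V,\ k\ge0).
\]
We take $\eta=\delta\gamma/(n+1)$.

\emph{Step 4: construction of $\varphi$.} We construct $\varphi^k\in\Lip$, vectors $\xi^k=B\varphi^k(\xi^k)$ and profiles $d^k$, starting with $\varphi^0=0$ and $\xi^0=0$. For $i\notin V$, $\varphi_i^k=0$. For $i\in V$, $\varphi^k_i$ is constant on
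\[
I_i^k=\{t:|t-\xi^k_i|\le\alpha^kd^k_i\}.
\]
The interior of $I_i^k$ contains none of $x_i^{(0)},\dots,x_i^{(k-1)}$, the iterates being those generated for $\varphi^k$. Call $\{t:|t-\xi_i^k|\le\delta\alpha^kd_i^k\}$ the \emph{core} of $I^k_i$.

Let $x^{(k)}$ be the next iterate. Apply \eqref{eq:move} to $d^k$ and $a=(x^{(k)}-\xi^k)/\alpha^k$, obtaining $u$ and $d^{k+1}$. For $i\in V$, add to $\varphi_i^k$ the continuous trapezoidal function that equals $\alpha^ku_i$ on the core and vanishes outside the interior of $I_i^k$. Its slopes have modulus at most $1$. The resulting map $\varphi^{k+1}$ lies in $\Lip$ and generates the same $x^{(0)},\dots,x^{(k)}$.

Put $\xi^{k+1}=\xi^k+\alpha^kBu$. For $i\in V$,
\[
|Bu|_i+\alpha d_i^{k+1}\le(n+1)\mu\le\delta d_i^k,
\]
so $I_i^{k+1}$ lies in the core of $I_i^k$. It follows that $\xi^{k+1}=B\varphi^{k+1}(\xi^{k+1})$ and that $\varphi_i^{k+1}$ is constant on $I_i^{k+1}$. Also $|x^{(k)}-\xi^{k+1}|\ge\alpha^{k+1}d^{k+1}$ by \eqref{eq:move}. This completes the induction.

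The maps $\varphi^k$ converge uniformly to some $\varphi\in\Lip$, which generates the same iterates. The solution for $\varphi$ is $x^*=\lim\xi^k$, and it is unique because $\mu<1$. For $i\in V$, $x_i^*$ lies in the core of $I_i^{k+1}$. Hence $|x_i^{(k)}-x_i^*|\ge(1-\delta)\gamma\,\alpha^{k+1}$ for all $k$.
\end{proof}

The threshold $\eta$ obtained above decreases very quickly with $n$. The next bound is independent of $n$, at the cost of a factor depending on $k$.

\begin{theorem}\label{thm:fin}
Let $\|A^{-1}\|\le1$ and $k\ge0$. For every instance of Algorithm~\ref{alg:any} there is $\varphi\in\Lip$ such that \eqref{eq:wns} has a unique solution $x^*$, $\|x^*\|\le1$, and
\[
\|x^{(k)}-x^*\|\ge\Bigl(\frac{\mu}{160(k+1)^2}\Bigr)^{k+1}.
\]
\end{theorem}
\begin{proof}
Put $K=k+1$, $\ell=1/(8K)$ and $\delta=1/(10K)$. Let $p\le\|\cdot\|$ be an absolute Barabanov seminorm of $\{BS\}_S$. Choose $d^0\ge0$ with $p(d^0)=\|d^0\|=1$, and let $\varphi^0=0$. For $j\le K$ we construct maps $\varphi^j$ with $j\ell$-Lipschitz components, their solutions $\xi^j$, and vectors $d^j\ge0$, such that the iterates for $\varphi^j$ satisfy
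\begin{equation}\label{eq:away}
|x^{(l)}-\xi^j|\ge d^j\qquad(l<j).
\end{equation}

Let $j<K$. Take $S$ with $p(BSd^j)=\mu p(d^j)$, and put
\[
v=\ell BSd^j,\qquad \psi_i(t)=\ell s_i\max\{0,\ d_i^j-|t-\xi_i^j|\}.
\]
By \eqref{eq:away}, the maps $\varphi_\tau=\varphi^j+\tau\psi$, $0\le\tau\le1$, all generate the same $x^{(0)},\dots,x^{(j)}$. They are $\frac18$-Lipschitz, so each has a unique solution $\xi(\tau)$, which is Lipschitz in $\tau$. We have
\[
\xi(\tau)-\xi(\sigma)=B\bigl[\varphi_\tau(\xi(\tau))-\varphi_\tau(\xi(\sigma))\bigr]+(\tau-\sigma)B\psi(\xi(\sigma)).
\]
Since $\mu\le1$ and $|\psi|\le\ell d^j$, this gives $p(\xi(\tau)-\xi(\sigma))\le\frac87|\tau-\sigma|\,p(v)$. Moreover $|\psi(\xi(\sigma))-\ell Sd^j|\le\ell|\xi(\sigma)-\xi(0)|$. Inserting both bounds in the same identity, we obtain for almost every $\tau$
\begin{equation}\label{eq:der}
p(\xi'(\tau)-v)\le\Bigl(\frac17+\frac{8\ell}7\Bigr)p(v)\le\frac27\,p(v).
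\end{equation}

Let $U_i$ be the set of points at distance less than $\delta|v_i|$ from $\{x_i^{(0)},\dots,x_i^{(j)}\}$. Its measure is at most $|v_i|/5$. Let $\chi_i(\tau)$ be $1$ if $\xi_i(\tau)\in U_i$ and $0$ otherwise. A change of variables gives $\bigl|\int_0^1\chi_i\xi_i'\,d\tau\bigr|\le|v_i|/5$. Hence
\begin{equation}\label{eq:occ}
|v_i|\int_0^1\chi_i\,d\tau\le\frac{|v_i|}5+\int_0^1|\xi_i'-v_i|\,d\tau .
\end{equation}
Since $p$ is absolute, the Hahn--Banach theorem gives $y\ge0$ with $y^\top|v|=p(v)$ and $y^\top|x|\le p(x)$ for all $x$. Multiply \eqref{eq:occ} by $y_i$, sum over $i$ and use \eqref{eq:der}. As $\frac15+\frac27<\frac12$, some $\tau$ satisfies $\sum_iy_i|v_i|\chi_i(\tau)\le p(v)/2$.

For this $\tau$ put $\varphi^{j+1}=\varphi_\tau$ and $d_i^{j+1}=\delta|v_i|(1-\chi_i(\tau))$. Then \eqref{eq:away} holds for $j+1$, we have $\|d^{j+1}\|\le\|d^j\|\le1$, and
\[
p(d^{j+1})\ge y^\top d^{j+1}\ge\frac\delta2\,p(v)=\frac{\mu}{160K^2}\,p(d^j).
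\]
Finally take $\varphi=\varphi^K$. Then $\|x^*\|\le\ell\sum_{j<K}\|d^j\|\le1$, and $\|x^{(k)}-x^*\|\ge p(d^K)$ by \eqref{eq:away}.
\end{proof}

\begin{remark}
Let $\|A^{-1}\|<1$ and $0<\varepsilon\le1/e$. By Theorem~\ref{thm:fin}, a method that guarantees error $\varepsilon$ after $k$ evaluations, whenever $\|x^*\|\le1$, must have
\[
k+1\ge\frac{\ln(1/\varepsilon)}{\ln(160/\mu)+2\ln\ln(1/\varepsilon)}.
\]
The Picard iteration started at zero needs at most $\lceil\ln(1/\varepsilon)/\ln(1/\|A^{-1}\|)\rceil$ evaluations. By Lemma~\ref{lem:kg}, a diagonal change of variables makes $\|A^{-1}\|<1.783\,\mu$.
\end{remark}

\section{Examples}\label{sec:ex}

The numbers in this section come from closed formulas.

\begin{example}
If $A^{-1}\ge0$, then $\rho(B)\le\mu\le\rho(|B|)$ gives $\mu=\rho(A^{-1})$. The first test matrix of \cite{lilc2024} is the $M$-matrix $A={\rm tridiag}(-1.5I,Q,-0.5I)$ of order $400$, with $Q={\rm tridiag}(-1.5,12,-0.5)$ of order $20$. For it,
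\[
\mu=\bigl(12-2\sqrt3\cos(\pi/21)\bigr)^{-1}\approx0.1166 .
\]
Theorem~\ref{thm:opt} gives $R>0.080$ for every consistent scheme. Since $\ln\mu/\ln0.080>0.85$, no such scheme saves more than $15\%$ of the Picard steps, asymptotically and in the worst case over $\Lip$.
\end{example}

\begin{example}
A second order term in Theorem~\ref{thm:opt} is unavoidable. Let $n=1$ and $A=a>1$. The Picard iteration has $R=\mu=1/a$. The function $ax-\varphi(x)$ is the derivative of an $(a-1)$-strongly convex, $(a+1)$-smooth function. The triple momentum method \cite{vafl2018} is a consistent scheme with $N=2$, and its convergence theorem gives
\[
R\le1-\sqrt{\frac{1-\mu}{1+\mu}}=\mu-\frac{\mu^2}2+O(\mu^3).
\]
\end{example}

\section{Conclusions}\label{sec:end}

On the class \eqref{eq:wns}, the scaled norm condition is necessary for the Picard iteration up to the factor $5.2$. For every nonsingular matrix, no consistent stationary linear scheme with one evaluation per step lowers the bound $\mu$ by more than $3\mu^2$. In fixed dimension, first order optimality as $\mu\to0$ extends to all deterministic methods with one evaluation per step. Any analysis of such a scheme for AVE~\eqref{eq:ave} that goes beyond these limits must use more about $|x|$ than its componentwise Lipschitz property.

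We have not proved these lower bounds for $\varphi(x)=|x|+b$ alone, and we do not claim that the constants are optimal. We also leave open whether $\eta$ in Theorem~\ref{thm:all} can be chosen independently of $n$, and whether the dependence on $m$ in Theorem~\ref{thm:nec}(iii) can be removed.

\end{document}
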